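# Two-Player LQG Systems with Random Parameters: Explicit Solution and PSPACE-Completeness under Random Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observed packet losses and Markov jumps leave centralized LQG control easy: the optimal controller is still a Kalman filter followed by a precomputed gain. We ask whether the same holds for the two-player partially nested problem on a finite horizon, when both players observe the past jumps. There are three main results. First, we solve the problem explicitly. Two conditional means, three covariance matrices and the last mode are sufficient statistics. Second, if only the actuators and cost weights are random, the controller can be computed with polynomially many arithmetic operations, linear in the horizon. Third, if one player's sensor loses packets independently, or is switched between two settings by a fair coin, the problem is PSPACE-complete. Unless PSPACE ⊆ P/poly, there are stable time-invariant plants with optimal cost at most $2^{-n}$ on which every polynomial-size controller, linear or not, has cost at least 1 for infinitely many $n$. With a switched sensor, this failure occurs on at least a third of all switching sequences. The hard plants are exponentially ill-conditioned. The proof runs an interactive proof with a linear verifier inside the LQG problem.

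## 1 Introduction

Decentralized controllers usually operate over networks, where packets are lost and channels are shared. Lessard and Nayyar [11] organized the study of such controllers around two questions:

1. Is there a statistic of fixed dimension that can replace the growing history?
2. Can the optimal controller be computed efficiently?

They answered both positively for the two-player LQG problem with known parameters. There, Player 1 affects Player 2 and shares its measurements with it, and nothing flows back. Estimation and control do not separate, but their coupling reduces to a linear boundary value problem and is cheap to resolve.

We settle both questions for the same problem with random parameters whose past values are known to both players. The first answer remains positive. The second is positive for random actuation and, under standard complexity assumptions, negative for random sensing.

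For known parameters, the two-player problem was solved on an infinite horizon in [10]. Later work covers chains [22], sufficient statistics on multitrees [14], and dynamic programs for other partially nested structures [24]. For random parameters, the centralized problem obeys a separation principle [4, 17]. Decentralized solutions are known for other information patterns, such as switched teams with local parameter knowledge [13] and local and remote controllers with lossy uplinks [1].

The classical hardness results in stochastic control concern nonclassical information [15] or finite-state models [16]. The problem here is convex and has an optimal strategy that is linear in the measurements. Our hard instances become easy if the players pool their measurements, and also if they learn the losses in advance.

The paper makes three contributions. Sections 4 and 5 give the sufficient statistics and the optimal controller. Section 6 shows that polynomially many arithmetic operations suffice under random actuation, and that polynomial space always suffices. Section 7 contains the main result: with one random sensor the problem is PSPACE-complete, and unless PSPACE ⊆ P/poly, no amount of offline design yields a small near-optimal controller for every plant. The hard instances have exponentially large entries.

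## 2 Notation

We follow the conventions of [11]. Subscripts denote time, and $x_{0:t}=(x_0,\dots,x_t)$. An equation written without time indices holds for $0\le t\le T-1$, and the subscript $+$ stands for $t+1$. Superscripts 1 and 2 select subvectors, and blocks of a matrix are written $A_{21}$ or $\Sigma^{21}$. We write $|x|$ for the Euclidean norm and $|x|_P^2=x^\top Px$.

In complexity statements, the data are rational numbers written in binary and the horizon is written in unary. P/poly is the class of languages decided by Boolean circuits of polynomial size.

## 3 Problem statement

Let $\theta_{0:T-1}$ be a Markov chain on a finite set $\Theta$ of *modes*. The plant is

$$
x_+=\begin{bmatrix}A_{11}&0\\A_{21}&A_{22}\end{bmatrix}x+\begin{bmatrix}B_{11}&0\\B_{21}&B_{22}\end{bmatrix}u+w,\qquad
y=\begin{bmatrix}C_{11}&0\\C_{21}&C_{22}\end{bmatrix}x+v. \tag{1}
$$

Given the modes, the vectors $x_0\sim\mathcal N(0,\Sigma_{\rm init})$, $w_t\sim\mathcal N(0,W_t)$ and $v_t\sim\mathcal N(0,V_t)$ are independent. The matrices $A,B,C,W,V,Q,R$ at time $t$ are known functions of $(t,\theta_t)$. The information of the two players is

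$$
\hat i_t=(\theta_{0:t-1},\,y^1_{0:t-1},\,u^1_{0:t-1}),\qquad i_t=(\theta_{0:t-1},\,y_{0:t-1},\,u_{0:t-1}).
$$

A *strategy* $f$ chooses $u^1_t$ as a function of $\hat i_t$ and $u^2_t$ as a function of $i_t$, with finite second moments. Its cost is

$$
\mathcal J(f)=\mathbb E\Big(\sum_t\big(x^\top Qx+u^\top Ru\big)+x_T^\top P_{\rm final}\,x_T\Big). \tag{2}
$$

We write $\mathcal J(f\mid\theta)$ for the same expectation conditioned on all the modes, and $\mathbb E_t$ for expectation given $\theta_{0:t-1}$. Only mode histories of positive probability are considered.

**Main assumptions.** $Q,W,\Sigma_{\rm init},P_{\rm final}\succeq0$ and $R,V\succ0$.

> **Problem 1 (Two-player jump LQG).** Find a strategy that minimizes (2). The optimal cost is denoted $\mathcal J^*$.

> **Problem 2 (Centralized jump LQG).** Minimize (2) when both inputs may depend on $i_t$.

Three special cases will be important.

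- *Random actuation.* Only $B,Q,R$ depend on the mode. This includes Markov packet losses at either or both actuators.
- *Switched sensor.* The modes are independent fair bits. Only the block row of $C$ belonging to one player depends on them.
- *Lossy sensor.* The modes are independent bits with $\mathbb P(\theta_t=0)=\rho$. The block row of $C$ belonging to one player is multiplied by $\theta_t$, and nothing else depends on the mode.

## 4 Structural results

We first record a way to split a nonlinear function of a Gaussian vector into linear pieces. It is used again in Section 7.

**Lemma 3.** *Let $\zeta$ be a standard Gaussian vector. There are linear maps $\varphi\mapsto\varphi^{[i]}$, $i=0,1,\dots$, from square-integrable functions of $\zeta$ to linear functions of $\zeta$, with the following properties.*

*(i) $\operatorname{Var}\varphi=\sum_i\operatorname{Var}\varphi^{[i]}$.*

*(ii) If $\varphi$ depends on $\zeta$ only through certain linear functions, each $\varphi^{[i]}$ is a linear combination of those functions.*

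*(iii) $\varphi^{[0]}$ is the orthogonal projection of $\varphi$ onto the linear functions. If $\varphi$ is affine, then $\varphi^{[i]}=0$ for $i\ge1$.*

**Proof.** The Hermite expansion [8] identifies $\varphi-\mathbb E\varphi$ isometrically with a sequence of symmetric tensors $\varphi_q$ of orders $q\ge1$. If $\varphi$ depends only on the linear functions in a subspace $Y$, then $\varphi_q\in Y^{\otimes q}$. Fixing every index of $\varphi_q$ except the first gives a vector in $Y$. List these vectors in a fixed order, beginning with $\varphi_1$. ∎

Call a strategy *linear* if it is linear in the measurements for each mode history. The next lemma is the argument of Ho and Chu [7], applied conditionally on the modes.

**Lemma 4.** *For every strategy there is a linear strategy with no greater cost.*

**Proof.** Let $\bar y$ be the measurement obtained with $u=0$. By the triangular form of (1), the players' information is equivalent to $(\theta_{0:t-1},\bar y^1_{0:t-1})$ and $(\theta_{0:t-1},\bar y_{0:t-1})$ under every strategy.

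Fix the modes and replace $u$ by $u^{[0]}$. The new input of each player at time $t$ is the linear regression of the old one on that player's part of $\bar y_{0:t-1}$. Its coefficients depend only on $\theta_{0:t-1}$, so it is admissible. The state becomes $x^{[0]}$. The cost is a sum of squares of linear forms in $(x,u)$, so it does not increase. ∎

We need four Riccati recursions. Two run forward, from $\Sigma_0=\Sigma_{\rm init}$ and $\Gamma_0=\Sigma^{11}_{\rm init}$:

$$
\begin{aligned}
L&=-A\Sigma C^\top(C\Sigma C^\top+V)^{-1},& \Sigma_+&=(A+LC)\Sigma A^\top+W,\\
M&=-A_{11}\Gamma C_{11}^\top\Omega^{-1},& \Gamma_+&=A_M\Gamma A_{11}^\top+W_{11}.
\end{aligned}\tag{3}
$$

Here $\Omega=C_{11}\Gamma C_{11}^\top+V_{11}$ and $A_M=A_{11}+MC_{11}$. We also set $\Delta=\Gamma-\Sigma^{11}$. The other two run backward, from $P_T=P_{\rm final}$ and $F_T=P^{22}_{\rm final}$:

$$
\begin{aligned}
K&=-D^{-1}\mathbb E_t(B^\top P_+A),& P&=\mathbb E_t(Q+A^\top P_+A)-K^\top DK,\\
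J&=-H^{-1}\mathbb E_t(B_{22}^\top F_+A_{22}),& F&=\mathbb E_t(Q_{22}+A_{22}^\top F_+A_{22})-J^\top HJ.
\end{aligned}\tag{4}
$$

Here $D=\mathbb E_t(R+B^\top P_+B)$ and $H=\mathbb E_t(R_{22}+B_{22}^\top F_+B_{22})$.

The matrices $\Sigma_t,\Gamma_t$ depend on the whole history $\theta_{0:t-1}$, whereas $P_t,F_t$ depend only on $\theta_{t-1}$. Problem 2 is solved by $u_t=K_t\,\mathbb E(x_t\mid i_t)$; see [4, 17].

Problem 1 needs one more gain. A *gain policy* $N$ assigns a matrix $N_t$ to each history $\theta_{0:t-1}$. Starting from $X_0=\Sigma^{21}_{\rm init}$, it determines

$$
\begin{aligned}
Z&=A_{21}\Gamma+A_{22}X+B_{22}\big(J(X-\Sigma^{21})+N\Delta\big),\\
X_+&=ZA_M^\top+W_{21},\qquad \Lambda=ZC_{11}^\top\Omega^{-1},\qquad G=\begin{bmatrix}-M\\ \Lambda\end{bmatrix}.
\end{aligned}\tag{5}
$$

It also determines a controller, started from $\hat z_0=z_0=0$:

$$
\begin{aligned}
\hat z_+&=(A+BK)\hat z+G(y^1-C_{11}\hat z^1),\\
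z_+&=Az+Bu-L(y-Cz),\\
u&=K\hat z+\begin{bmatrix}0&0\\N&J\end{bmatrix}(z-\hat z).
\end{aligned}\tag{6}
$$

Finally, let $\mathcal G(N)=\mathbb E\big(\sum_tc_t+2\operatorname{tr}(P^{12}_{\rm final}X_T)\big)$, where

$$
c=\operatorname{tr}(N^\top HN\Delta)+2\operatorname{tr}(Q_{12}X)+2\operatorname{tr}(A_{21}^\top F_+Z)+\operatorname{tr}\big((G^\top P_+G-\Lambda^\top F_+\Lambda)\Omega\big). \tag{7}
$$

**Theorem 5.** *There is a constant $c^*$, independent of the strategy, for which the following hold.*

*(i) For every gain policy, the controller (6) has cost $c^*+\mathcal G(N)$. Its states are $\hat z_t=\mathbb E(x_t\mid\hat i_t)$ and $z_t=\mathbb E(x_t\mid i_t)$.*

*(ii) Every strategy has cost at least $c^*+\mathcal G(N)$ for some gain policy $N$.*

**Proof.** Consider any linear strategy. Given the modes, all signals are jointly Gaussian. Let $\hat z,z$ be the two conditional means and put

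$$
e=x-\hat z,\qquad \tilde z=z-\hat z,\qquad \hat u=\mathbb E(u\mid\hat i),\qquad s=u^2-\hat u^2 .
$$

The errors $x-z$ and $e^1$ are those of ordinary Kalman filters, with covariances $\Sigma$ and $\Gamma$. Since $x-z$ is orthogonal to functions of $i$, the covariance of $\tilde z^1$ is $\Delta$.

By linear regression given $\theta_{0:t-1}$, write $s=J\tilde z^2+N\tilde z^1+a$ with $a$ orthogonal to $\tilde z^1$. Let $X=\mathbb E_t(e^2e^{1\top})$. Then

$$
\mathbb E_t(se^{1\top})=J(X-\Sigma^{21})+N\Delta .
$$

Player 1's innovation is $\nu=C_{11}e^1+v^1$. Its prediction error $\bar e=x_+-A\hat z-B\hat u$ has components

$$
\bar e^1=A_{11}e^1+w^1,\qquad \bar e^2=A_{21}e^1+A_{22}e^2+B_{22}s+w^2 .
$$

Thus $\mathbb E_{t+1}(\bar e^2e^{1\top})=Z$, and the regression of $\bar e$ on $\nu$ is $G\nu$. Therefore

$$
\hat z_+=A\hat z+B\hat u+G\nu,\qquad e_+=\bar e-G\nu . \tag{8}
$$

Since $e^1_+=A_Me^1+w^1+Mv^1$ is orthogonal to $\nu$, we get $X_+=\mathbb E_{t+1}(\bar e^2e_+^{1\top})=ZA_M^\top+W_{21}$. So $X$ obeys (5).

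By orthogonality, the cost is the sum of the cost of $(\hat z,\hat u)$ and the cost of $(e,u-\hat u)$. Completing the square with $P$ in (8) shows that the first part equals

$$
\mathbb E\sum_t\Big(|\hat u-K\hat z|_D^2+\operatorname{tr}(G^\top P_+G\Omega)\Big).
$$

For the second part, let $\simeq$ denote equality up to terms independent of the strategy. From (8) and (4),

$$
\begin{aligned}
\mathbb E|e^2_+|^2_{F_+}&\simeq\mathbb E\Big(|A_{22}e^2+B_{22}s|^2_{F_+}+2\operatorname{tr}(A_{21}^\top F_+Z)-\operatorname{tr}(\Lambda^\top F_+\Lambda\Omega)\Big),\\
\mathbb E|s-Je^2|_H^2&=\mathbb E\Big(|e^2|^2_{Q_{22}}+|s|^2_{R_{22}}+|A_{22}e^2+B_{22}s|^2_{F_+}-|e^2|_F^2\Big).
\end{aligned}
$$

Moreover, $s-Je^2=N\tilde z^1+a-J(x^2-z^2)$ is a sum of three orthogonal terms, and $\mathbb E|e|_Q^2\simeq\mathbb E\big(|e^2|^2_{Q_{22}}+2\operatorname{tr}(Q_{12}X)\big)$. The terminal cost splits in the same way. Summing over time, the terms $|e^2|_F^2$ telescope and

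$$
\mathcal J=c^*+\mathcal G(N)+\mathbb E\sum_t\big(|\hat u-K\hat z|^2_D+|a|^2_H\big). \tag{9}
$$

Together with Lemma 4, this proves (ii).

For (i), suppose that the states of (6) are the conditional means up to time $t$. Then $\hat u=K\hat z$ and $a=0$ at time $t$, with the given $N_t$. By (8) and the Kalman filter equations, the states are the conditional means at time $t+1$ as well. Now apply (9). ∎

## 5 Explicit solution

It remains to minimize $\mathcal G$. This is a stochastic linear-quadratic problem whose state is the covariance $X$ and whose input is the gain $N$. Its stage cost (7) has a term with a negative sign, so we must check that dynamic programming is well defined.

**Theorem 6.** *Let $\mathcal V_T(X)=2\operatorname{tr}(P^{12}_{\rm final}X)$ and*

$$
\mathcal V_t(X)=\min_N\ \mathbb E_t\big(c_t+\mathcal V_{t+1}(ZA_M^\top+W_{21})\big). \tag{10}
$$

*Each minimum is attained, $\mathcal V_t$ is a polynomial of degree at most two in $X$, and the minimizer of least norm is affine in $X$. Their coefficients depend on the history only through $(\theta_{t-1},\Sigma_t,\Gamma_t)$. With these minimizers as gains, (5)–(6) is optimal for Problem 1.*

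**Proof.** Use backward induction and fix a history $\theta_{0:t-1}$. The function minimized in (10) is quadratic in $(X,N)$, and it depends on $N$ only through $N\Delta$.

Consider the gain policy that uses $N$ at this history, the minimizers at its continuations, and zero elsewhere. By Theorem 5(i), its cost is a constant plus a positive multiple of the function in (10), evaluated at the value of $X$ that this policy reaches.

That cost is at least a positive multiple of $\mathbb E_t|J\tilde z^2+N\tilde z^1|^2$, because $R\succ0$. Since $\tilde z_t$ does not depend on $N$, the cost grows at least linearly in $\operatorname{tr}(N\Delta N^\top)$. Hence the Hessian with respect to $N\Delta$ is positive definite.

The Hessian does not depend on $X$. So the minimum exists for every $X$ and has the stated form. The dependence on the history follows from (3), (4) and the Markov property. Optimality follows from Theorem 5. ∎

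Thus $(\hat z_t,z_t,X_t,\Sigma_t,\Gamma_t,\theta_{t-1})$ is a sufficient statistic, and Player 1 needs all of it except $z_t$. When there is only one mode, (5)–(6) is the controller of [11], whose boundary value problem expresses the stationarity of $\mathcal G$.

## 6 Efficient computation

**Theorem 7.** *Let $\bar n$ bound the dimensions of $x$, $u$ and $y$.*

*(i) Under random actuation, the optimal controller can be designed with $O(T|\Theta|^2\bar n^6)$ arithmetic operations and run with $O(\bar n^4)$ operations per step.*

*(ii) In general, any specified bit of $\mathcal J^*$, or of an optimal gain at a given history, can be computed in polynomial space.*

**Proof.** Under random actuation, $\Sigma_t$ and $\Gamma_t$ are deterministic. So (4) and (10) need to be evaluated only once for each pair $(t,\theta_{t-1})$. Each evaluation averages $|\Theta|$ quadratics in $O(\bar n^2)$ variables and solves a linear system of that size. Running the controller requires one affine map $X\mapsto N$ and the updates (5)–(6). This proves (i).

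For (ii), we use the following fact. Iterated matrix sums and products, inverses, and solutions of consistent linear systems over $\mathbb Q$ are computable by uniform circuits of polylogarithmic depth [3, 6], hence in polylogarithmic space [2]. A constant number of such stages, applied to arrays of exponential size, therefore runs in polynomial space.

Index all quantities by mode histories. The matrices $\Sigma_t,\Gamma_t$ are Schur complements of open-loop covariance matrices. The matrices $P_t,F_t$ are Schur complements of the quadratic costs over the subtree of future histories. The coefficients of $\mathcal G$, and the constant $c^*$, are obtained from these by a constant number of further stages. Since $\mathcal G$ is a quadratic with a minimum, solving $\nabla\mathcal G=0$ gives an optimal gain policy. ∎

## 7 Intractability under random sensing

Call an instance *simple* if its matrices do not depend on time except through the mode, $A$ is nilpotent, both inputs are scalar, $Q=0$, $W=0$, $R=I$ and $V=I$.

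In the next two theorems, fix either the switched or the lossy model. The random sensor may belong to either player, and $\rho$ may be any fixed rational in $(0,1)$.

**Theorem 8.** *Given a closed quantified Boolean formula $\Phi$ and an integer $k\ge1$, one can construct in time $\operatorname{poly}(|\Phi|,k)$ a simple instance with*

$$
\mathcal J^*\le2^{-k}\ \text{ if }\Phi\text{ is true},\qquad \mathcal J^*\ge1\ \text{ if }\Phi\text{ is false}.
$$

*In particular, deciding whether $\mathcal J^*<1$ is PSPACE-complete.*

*In the switched model the gap holds for typical modes. If $\Phi$ is true, one strategy has $\mathcal J(f\mid\theta)\le2^{-k}$ for all $\theta$. If $\Phi$ is false, every strategy has $\mathcal J(f\mid\theta)\ge1$ with probability at least $1-2^{-k}$.*

A controller can be easy to run even when its cost is hard to evaluate, so controllers need a separate statement. A *digital controller* is a strategy computed by a Boolean circuit from the modes and fixed-point roundings of the measurements. It need not be linear, and there is no limit on the effort spent finding the circuit.

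**Theorem 9.** *Suppose that $\mathrm{PSPACE}\not\subseteq\mathrm{P/poly}$. There is a sequence of simple instances, constructible in time $\operatorname{poly}(n)$ and with $\mathcal J^*\le2^{-n}$, on which every polynomial-size family of digital controllers has $\mathcal J(f)\ge1$ for infinitely many $n$.*

*In the switched model, one strategy has $\mathcal J(f\mid\theta)\le2^{-n}$ for all $\theta$. Yet every such family has, for infinitely many $n$, $\mathcal J(f\mid\theta)\ge1$ on at least a third of the mode sequences.*

In the proof, Player 2 acts as the prover of an interactive proof and the modes supply the verifier's coins. Interactive proofs were used to show hardness of other stochastic problems in [5]. Here the verifier must be linear, and Player 2 must be prevented from revising its earlier messages.

Throughout, $\Phi$ is a prenex formula with a 3-CNF matrix and $n$ free variables, and it takes values in $\{0,1\}$. We call $n=0$ the *closed case*. The symbol poly denotes a polynomial in $|\Phi|$ and $k$. The number $\kappa=2^{\rm poly}$ is a power of two, chosen large enough for Lemmas 10 and 11.

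### 7.1 A linear verifier

A *linear protocol* is a fixed schedule of fair coins $b_1,\dots,b_\tau$ and real messages $\mu_1,\dots,\mu_m$. A prover chooses each message as a function of the earlier coins. The verifier has a real input $\alpha$ and computes a vector $\chi$ of *checks* from $(\alpha,\mu)$. Its circuit may use only rational linear combinations and *switches*, which multiply a wire by a coin.

**Lemma 10.** *One can construct a linear protocol in polynomial time with the following properties. It begins with $n$ coins, denoted $r$. Let $\beta_0$ denote the first message if $n\ge1$, and let $\beta_0=\alpha$ in the closed case.*

*(i) If $n\ge1$ or $\Phi$ is true, then for $\alpha=1$ an honest prover obtains $\chi=0$ for all coins, with messages bounded by $2^{\rm poly}$.*

*(ii) For every $\alpha$, every $r$ and every prover, with probability at least $1-2^{-k-1}$ over the remaining coins,*

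$$
|\beta_0-\alpha\Phi(r)|\le\kappa|\chi| .
$$

**Proof.** We adapt Shen's version [19] of the protocols of [12, 18]. Replace each clause by one minus the product of the complements of its literals, and let $f_0$ be the product of the clauses.

For a polynomial $f(\bar r)$ in all the variables, let $\psi(s)$ be its value with the $j$th variable set to $s$. Define three operators, which send $f$ to

$$
\forall_j:\ \psi(0)\psi(1),\qquad \exists_j:\ \psi(0)+\psi(1)-\psi(0)\psi(1),\qquad \mathrm L_j:\ (1-\bar r_j)\psi(0)+\bar r_j\psi(1).
$$

Apply the quantifiers from the inside out, preceding each by all the operators $\mathrm L_j$. This gives polynomials $f_0,\dots,f_I$ with $I\le{\rm poly}$. Each maps the unit cube into $[0,1]$ and has degree at most $d\le{\rm poly}$ in each variable. On Boolean points, $f_I$ agrees with $\Phi$.

The usual verifier multiplies two claimed values, which a linear verifier cannot do. Ours maintains a pair $(\alpha,\beta)$, standing for the claim $\beta=\alpha f_i(\bar r)$. Initially $\bar r=(r,0)$. The prover sends $\beta_0$ if $n\ge1$, and then $\beta$. The first check is $\beta_0-\beta$.

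In round $i=I,\dots,1$, let $j$ be the variable of the operator that produces $f_i$ from $f_{i-1}$. The prover sends the coefficients of two polynomials $g,h$ of degree at most $d$. According to the operator, the check is

$$
\beta-h(1),\qquad \beta-g(0)-g(1)+h(1),\qquad\text{or}\qquad \beta-(1-\bar r_j)g(0)-\bar r_jg(1).
$$

Then $2\omega$ coins select independent uniform points $s,s'$ of the grid $2^{-\omega}\{0,\dots,2^\omega-1\}$, and the verifier updates

$$
(\alpha,\ \beta,\ \bar r_j)\leftarrow\big(\alpha+s'g(0),\ g(s)+s'h(s),\ s\big).
$$

The last check is $\beta-\alpha f_0(\bar r)$.

The numbers $s,s',\bar r_j$ are fixed linear combinations of coins. Multiplying a wire by one of them, or by $f_0(\bar r)$, thus takes polynomially many switches. So the protocol is linear.

Let $\psi$ be the restriction of $f_{i-1}$ to the $j$th variable at the current point. The honest prover starts with $\beta_0=\beta=\Phi(r)$ and sends $g=\alpha\psi$ and $h=g(0)\psi$. All checks vanish and the claim stays true. Since $|\alpha|$ at most doubles in each round, $g$ and $h$ are bounded by $2^I$ on $[0,1]$. Interpolation then bounds their coefficients. This proves (i).

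For (ii), let $e_i=\beta-\alpha f_i(\bar r)$ at the start of round $i$, and let $e_0$ be the last check. Put $\tilde g=g-\alpha\psi$ and $\tilde h=h-g(0)\psi$. Then

$$
e_{i-1}=\tilde g(s)+s'\tilde h(s),\qquad h(1)-\alpha\psi(0)\psi(1)=\tilde h(1)+\psi(1)\tilde g(0).
$$

Let $U$ be the maximum of $|\tilde g(s)+s'\tilde h(s)|$ over $[0,1]^2$. On $[0,1]$ we have $|\tilde g|\le U$ and $|\tilde h|\le2U$. For each of the three operators, it follows that

$$
|e_i|\le|\chi_i|+5U,
$$

where $\chi_i$ is the check of round $i$.

By Lagrange interpolation, a polynomial of degree at most $d$ is smaller in modulus than $2^{-\omega d}/(d+1)$ times its maximum modulus on $[0,1]$ at no more than $d$ grid points. Apply this first in $s$, with $s'$ at a maximizing value, and then in $s'$ with degree one. Except with probability $(d+1)2^{-\omega}$,

$$
U\le2(d+1)2^{\omega(d+1)}|e_{i-1}| .
$$

Choose $\omega$ so that $I(d+1)2^{-\omega}\le2^{-k-1}$. Iterating the last two inequalities and adding the first check proves (ii). ∎

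### 7.2 From switches to packets

We now replace the switches by fixed linear equations whose variables are available only on some coin outcomes. This is a span program in the sense of [9].

**Lemma 11.** *One can construct in polynomial time a linear expression*

$$
\mathrm{res}=\alpha a_0+\sum_\lambda\mu_\lambda a_\lambda,\qquad |a_0|^2+\sum_\lambda|a_\lambda|^2\le\kappa,
$$

*with rational vectors $a_\lambda$. The index $\lambda$ runs over the messages $1,\dots,m$ and over disjoint sets $\mathcal P_l^0,\mathcal P_l^1$, $1\le l\le\tau$, called packets. The following hold.*

*(i) Let $\alpha=1$ and let the messages be honest for coins $b$. Suppose that a collection of packets contains every $\mathcal P_l^{b_l}$, or contains both packets of some pair. Then $\mathrm{res}=0$ for some values of the variables in that collection, with the other packet variables zero and $1+|\mu|^2\le\kappa$.*

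*(ii) If the variables in every $\mathcal P_l^{1-b_l}$ are zero, the checks for coins $b$ satisfy $|\chi|\le\kappa|\mathrm{res}|$.*

*(iii) If $n\ge1$, then $a_1$ is a unit vector orthogonal to the vectors of all packet variables.*

**Proof.** For each switch controlled by $b_l$, introduce variables $\mu^0$ in $\mathcal P^0_l$ and $\mu^1$ in $\mathcal P^1_l$, and substitute $\mu^1$ for its output. Every wire becomes a fixed linear form. Take as residuals the checks and, for each switch, its input minus $\mu^0+\mu^1$.

If $\mu^{1-b_l}=0$, then $\mu^1$ equals $b_l$ times the difference between the switch's input and its residual. These errors grow by a factor of at most $2^{\rm poly}$ through the circuit. This gives (ii) for the residuals defined so far. Setting $\mu^{b_l}$ equal to the input gives the first case of (i).

For the second case, let $\mathrm{res}_0$ consist of all these residuals except the first check. Add vector variables $s_l^0$ to $\mathcal P_l^0$ and $s_l^1$ to $\mathcal P_l^1$. Replace $\mathrm{res}_0$ by the residuals

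$$
\mathrm{res}_0+\sum_ls_l^1\qquad\text{and}\qquad s_l^1-s_l^0\quad(1\le l\le\tau).
$$

If both packets of pair $l$ are available, take $s_l^0=s_l^1=-\mathrm{res}_0$ and set the other packet variables to zero. If one variable of each pair is zero, then $|s_l^1|\le|s_l^1-s_l^0|$. Hence $|\mathrm{res}_0|\le(\tau+1)|\mathrm{res}|$, and (ii) is preserved.

Finally, the first message occurs only in the first check, which contains no packet variable. This gives (iii). ∎

### 7.3 A two-player team

Let $\xi$ and $\eta=(\eta_\lambda)$ be independent standard Gaussian vectors. For $0<\varepsilon\le1$, define the *signals*

$$
o_\lambda=a_\lambda^\top\xi+\varepsilon\eta_\lambda .
$$

Showing a packet means showing its signals. Consider the following team, in which both players see each coin when it is tossed.

- *Phase I* follows the schedule of the protocol. At coin $l$, Player 2 is shown the packet $\mathcal P_l^{b_l}$. At message $j$, it is shown $o_j$ and takes an action $p_j$. At the end it takes one more action, $p_{m+1}$.
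- In *Phase II*, Player 1 is shown all the packets and takes an action $q_{m+1}$. Then, for $j=m,\dots,1$, it is shown $o_j$ and takes an action $q_j$.

The players may also share a random *seed*, independent of $(\xi,\eta,b)$. The loss is

$$
\Big(a_0^\top\xi+\sum_{j=1}^{m+1}p_j\Big)^2+\gamma\sum_{j=1}^{m+1}(p_j-q_j)^2,\qquad \gamma=m\kappa/\varepsilon^2. \tag{11}
$$

The two players learn the message signals in opposite orders. The only one available for both $p_j$ and $q_j$ is $o_j$. The second term of (11) therefore stops Player 2 from changing the coefficient of $o_j$ after seeing later coins.

Let $O$ denote the signals shown at the first $n$ coins. Define the *error* of a strategy by

$$
\mathcal E(r)=\mathbb E\Big(\operatorname{Var}\big(p_1-\Phi(r)\,o_1\ \big|\ O,\text{seed},r\big)\ \Big|\ r\Big)\quad\text{if }n\ge1,
$$

and by $\mathcal E=1-\Phi$ in the closed case.

**Lemma 12.** *For every square-integrable strategy and every $r$, with probability at least $1-2^{-k}$ over the remaining coins, the expected loss given the coins is at least $\mathcal E(r)/(8\kappa^4)$.*

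**Proof.** Fix $r$, the seed and the value of $O$. The remaining randomness in $(\xi,\eta)$ is a standard Gaussian vector on a subspace that depends only on $r$. Apply Lemma 3 to this vector, for each coin sequence.

The $i$th pieces of $p_j$ and $q_j$ are, up to additive constants, linear combinations $\pi_j^\top o$ and $\pi_j'^\top o$. They involve only signals that are outside $O$ and available for the action concerned. The coefficients are unique because $\varepsilon>0$, and $\pi_j$ depends only on the coins tossed before $p_j$.

Put $\alpha_0=1$ and $\alpha_i=0$ for $i\ge1$. The conditional expected loss is at least $\sum_i\mathcal L_i$, where

$$
\mathcal L_i=\operatorname{Var}\Big(\alpha_ia_0^\top\xi+\sum_j\pi_j^\top o\ \Big|\ O\Big)+\gamma\sum_j\operatorname{Var}\big((\pi_j-\pi_j')^\top o\ \big|\ O\big).
$$

For a message index $j'<j$, the signal $o_{j'}$ is unavailable for $q_j$. Its private noise $\eta_{j'}$ is independent of $O$ and of all other signals. So the second term of $\mathcal L_i$ is at least

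$$
m\kappa\sum_{j'<j}\pi_{jj'}^2\ \ge\ \Big|\sum_{j'<j}\pi_{jj'}a_{j'}\Big|^2,
$$

by the Cauchy–Schwarz inequality.

The conditional variance of a linear function given $O$ is its variance after a suitable linear combination of $O$ has been subtracted. Keeping only the contribution of $\xi$, the first term of $\mathcal L_i$ is therefore at least

$$
\Big|\mathrm{res}+\sum_{j'<j}\pi_{jj'}a_{j'}\Big|^2 .
$$

Here res is evaluated at $\alpha=\alpha_i$, at the messages $\mu_j=\pi_{jj}$, and at packet variables that vanish outside the packets $\mathcal P_l^{b_l}$. Adding the two bounds gives $\mathcal L_i\ge|\mathrm{res}|^2/2$.

The messages $\pi_{jj}$ define a prover. Let $\epsilon_i=\beta_0-\alpha_i\Phi(r)$ be its initial error, which does not depend on the remaining coins. By Lemmas 10 and 11, except with probability $2^{-k-1}$ over those coins,

$$
\mathcal L_i\ge\epsilon_i^2/(2\kappa^4). \tag{12}
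$$

Now sum over $i$ and average over the seed and $O$, giving each term the weight $\epsilon_i^2$. By Markov's inequality, with probability at least $1-2^{-k}$ over the coins, the terms violating (12) carry at most half of the total weight. In that event the expected loss is at least $\mathbb E\sum_i\epsilon_i^2/(4\kappa^4)$.

If $n\ge1$, Lemma 11(iii) shows that $o_1$ is independent of $O$ and has variance $1+\varepsilon^2$. Lemma 3 then gives

$$
\mathcal E(r)=(1+\varepsilon^2)\,\mathbb E\sum_i\epsilon_i^2\le2\,\mathbb E\sum_i\epsilon_i^2 .
$$

In the closed case, $\sum_i\epsilon_i^2=1-\Phi=\mathcal E$. ∎

### 7.4 The plant

Let $x^1$ be a shift register with $T+1$ blocks, initialized with $(\xi,\eta)$ in block 0 and zeros elsewhere. At time $t$, only block $t$ is nonzero. Constant matrices $C_{11}$ and $C_{21}$ can thus show any prescribed signals at any prescribed times. Let $x^2$ be a shift register that stores the past values of the two scalar inputs. Set $A_{21}$, $B_{11}$ and $C_{22}$ to zero.

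Signals are shown with gain $1/\sigma$, in unit measurement noise. The actions $p_j,q_j$ are $1/\sigma$ times the inputs at their scheduled times. The terminal cost is $S$ times (11). With $Q=0$, $W=0$ and $R=V=I$, this is a simple instance. The constants $\sigma$ and $S$ are chosen below.

The packets of Phase I are delivered by the random sensor. If it is Player 1's sensor, Player 2 sees them too, because the information is nested. The signals available for each $p_j$ and $q_j$ are the same whichever player owns it.

*Switched model.* Each coin takes one time step, and the mode at that step selects the packet. If $n\ge1$, we show $o_1$ at time 0 and schedule $p_1$ at time $n$, so the only modes preceding $p_1$ are $r$. Every other event takes its own step. Once the modes at those other steps are fixed, any strategy for the plant is a strategy for the team, with the measurement noise as its seed.

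*Lossy model.* Coin $l$ is replaced by $\ell$ transmissions of $\mathcal P_l^0$ followed by $\ell$ transmissions of $\mathcal P_l^1$. Each packet is lost altogether with probability $\delta=\rho^\ell$, and we require $\delta\le1/2$. Put $b_l=0$ if $\mathcal P^0_l$ arrives, and $b_l=1$ otherwise. Every other showing is repeated $\ell'$ times.

Call the modes *regular* if exactly one packet of each pair arrives. This has probability $(2\delta(1-\delta))^\tau\ge\delta^\tau$. Given regularity, the $b_l$ are independent fair coins. They are also independent of the loss patterns within the successful blocks and at all other steps. So, given regularity, any strategy for the plant is again a strategy for the team, with those patterns added to the seed.

In both models, this defines $\mathcal E(r)$ for every strategy of the plant.

**Lemma 13.** *The parameters can be chosen so that the instance is constructible in polynomial time and the following hold.*

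*(i) Every strategy satisfies $\mathcal J(f)\ge2^k\mathcal E(r)$ for every $r$. In the switched model, given $r$, it also satisfies $\mathcal J(f\mid\theta)\ge2^k\mathcal E(r)$ with probability at least $1-2^{-k}$.*

*(ii) If $n\ge1$ or $\Phi$ is true, some strategy satisfies $\mathcal J(f)\le2^{-k}$. In the switched model, it satisfies $\mathcal J(f\mid\theta)\le2^{-k}$ for all $\theta$.*

**Proof.** Take $S=2^{k+n+4}\kappa^4$ in the switched model, and $S=2^{k+n+4}\kappa^4\delta^{-\tau}$ in the lossy model. Each $r$ has probability $2^{-n}$ in the team, and $1-2^{-k}\ge1/2$. So (i) follows from Lemma 12, whatever the values of $\varepsilon$, $\sigma$ and $\ell'$.

For (ii), let $p_j=q_j=\mu_jo_j$ for $j\le m$, with the honest messages. Let $p_{m+1}=q_{m+1}=\sum\mu_\lambda o_\lambda$, summed over the packets that arrived in Phase I, with the coefficients of Lemma 11(i). If that lemma does not apply, let both final actions be zero. Each player uses its first noisy copy of a signal, or zero if no copy arrived. We bound three contributions to the cost, each by $2^{-k}/3$.

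The first arises only in the lossy model, when Lemma 11(i) does not apply. Then every pair has lost a packet and some pair has lost both. This has probability at most $\tau2^\tau\delta^{\tau+1}$. With exact signals, the expected loss on this event is at most $2\kappa^2$. The contribution is thus at most

$$
2^{k+n+5}\kappa^6\,\tau2^\tau\,\delta .
$$

Since $\kappa$ and $\tau$ do not depend on $\ell$, a polynomial $\ell$ makes this small enough.

The second arises when Lemma 11(i) applies. Then $\mathrm{res}=0$, and the expected loss with exact signals is $\varepsilon^2|\mu|^2$. The contribution is at most $S\kappa\varepsilon^2$, so some $\varepsilon=2^{-\rm poly}$ suffices. This fixes $\gamma$.

The third comes from measurement noise, the input penalty, and showings lost in all $\ell'$ repetitions. It is at most $(\sigma^2+\rho^{\ell'})2^{\rm poly}$, where the polynomial does not depend on $\sigma$ or $\ell'$. The term $\rho^{\ell'}$ is absent in the switched model. Choose $\sigma=2^{-\rm poly}$ and a polynomial $\ell'$ accordingly.

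In the switched model, the second and third bounds hold for every mode sequence. ∎

### 7.5 Proofs of the main theorems

**Proof of Theorem 8.** Apply Lemma 13 in the closed case, where $\mathcal E=1$ if $\Phi$ is false. Deciding the truth of closed formulas is PSPACE-complete [20]. Membership in PSPACE follows from Theorem 7(ii). ∎

**Proof of Theorem 9.** We use the worst-case to average-case reduction for PSPACE [21, 23]. If $\mathrm{PSPACE}\not\subseteq\mathrm{P/poly}$, there is a language in PSPACE on which every polynomial-size circuit family errs, for infinitely many $n$, on at least $2/5$ of the inputs of length $n$.

By [20], membership of $r\in\{0,1\}^n$ in this language is expressed by a formula $\Phi_n(r)$ constructible in polynomial time. Apply Lemma 13 to $\Phi_n$ with $k=n+14$. Part (ii) gives the upper bounds in the theorem.

A digital controller yields the following randomized test of $r$. Sample the seed and $O$ for the coin values $r$. Run the controller up to the action $p_1$ twice, with the same seed and $O$ but with independent copies $o_1,o_1'$ of the first signal. Accept if the two actions satisfy $|p_1-p_1'|>1/10$.

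By the definition of $\mathcal E$,

$$
\mathbb E\big(p_1-p_1'-\Phi_n(r)(o_1-o_1')\big)^2=2\mathcal E(r).
$$

Call $r$ *good* if $\mathcal E(r)<2^{-k}$, and note that $2^{-k}<10^{-4}$. For good $r$, the expression being squared has modulus at least $1/10$ with probability at most $0.02$. Also $|o_1-o_1'|\le1/5$ with probability at most $0.12$. So the test returns $\Phi_n(r)$ with probability at least $0.86$.

The rounded measurements can be sampled in polynomial time to within total variation $0.01$, since each contains Gaussian noise of unit variance. Taking a majority of $O(n)$ repetitions and fixing the random bits gives a polynomial-size circuit that is correct on every good $r$.

If $\mathcal J(f)<1$, then every $r$ is good, by Lemma 13(i). In the switched model, suppose instead that $\mathcal J(f\mid\theta)\ge1$ on less than a third of the mode sequences. By the same lemma, the fraction of $r$ that are not good is less than $\frac13(1-2^{-k})^{-1}<\frac25$. If either situation held for all large $n$, it would contradict the choice of the language. ∎

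## 8 Concluding remarks

With observed random parameters, the two-player controller keeps the form found in [11]. It maintains two estimates, and all its gains but one come from familiar Riccati recursions. The whole difficulty lies in the remaining gain, which couples estimation and control. Convexity and finite-dimensional sufficient statistics therefore do not guarantee that even an approximately optimal controller can be implemented efficiently, unless PSPACE ⊆ P/poly.

The duality between estimation and control emphasized in [11] does not extend to complexity. The control recursions average over future modes and depend only on the last one. The estimation recursions retain the past modes in their covariances. A centralized controller only has to update these covariances, whereas Player 2 must anticipate their future values.

Two limitations remain. Our hard instances are exponentially ill-conditioned, and we prove no lower bound for well-conditioned plants. Also, the statements about typical mode sequences are proved only for switched sensors. For lossy sensors, the gap in expected cost comes from rare loss patterns.

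## References

[1] S. M. Asghari, Y. Ouyang, and A. Nayyar. Optimal local and remote controllers with unreliable uplink channels. *IEEE Trans. Automat. Control*, 64, 2019.

[2] A. Borodin. On relating time and space to size and depth. *SIAM J. Comput.*, 6, 1977.

[3] A. Borodin, J. von zur Gathen, and J. Hopcroft. Fast parallel matrix and GCD computations. *Information and Control*, 52, 1982.

[4] H. J. Chizeck and Y. Ji. Optimal quadratic control of jump linear systems with Gaussian noise in discrete-time. *IEEE Conf. Decision and Control*, 1988.

[5] A. Condon, J. Feigenbaum, C. Lund, and P. Shor. Random debaters and the hardness of approximating stochastic functions. *SIAM J. Comput.*, 26, 1997.

[6] S. A. Cook. A taxonomy of problems with fast parallel algorithms. *Information and Control*, 64, 1985.

[7] Y.-C. Ho and K.-C. Chu. Team decision theory and information structures in optimal control problems, Part I. *IEEE Trans. Automat. Control*, 17, 1972.

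[8] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[9] M. Karchmer and A. Wigderson. On span programs. *Structure in Complexity Theory Conf.*, 1993.

[10] L. Lessard and S. Lall. Optimal control of two-player systems with output feedback. *IEEE Trans. Automat. Control*, 60, 2015. arXiv:1303.3644.

[11] L. Lessard and A. Nayyar. Structural results and explicit solution for two-player LQG systems on a finite time horizon. *IEEE Conf. Decision and Control*, 2013. arXiv:1303.3256.

[12] C. Lund, L. Fortnow, H. Karloff, and N. Nisan. Algebraic methods for interactive proof systems. *J. ACM*, 39, 1992.

[13] A. Mishra, C. Langbort, and G. E. Dullerud. Team optimal control of stochastically switched systems with local parameter knowledge. *IEEE Trans. Automat. Control*, 60, 2015.

[14] A. Nayyar and L. Lessard. Optimal control for LQG systems on graphs, Part I: Structural results. arXiv:1408.2551, 2014.

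[15] C. H. Papadimitriou and J. N. Tsitsiklis. Intractable problems in control theory. *SIAM J. Control Optim.*, 24, 1986.

[16] C. H. Papadimitriou and J. N. Tsitsiklis. The complexity of Markov decision processes. *Math. Oper. Res.*, 12, 1987.

[17] L. Schenato, B. Sinopoli, M. Franceschetti, K. Poolla, and S. S. Sastry. Foundations of control and estimation over lossy networks. *Proc. IEEE*, 95, 2007.

[18] A. Shamir. IP = PSPACE. *J. ACM*, 39, 1992.

[19] A. Shen. IP = PSPACE: simplified proof. *J. ACM*, 39, 1992.

[20] L. J. Stockmeyer and A. R. Meyer. Word problems requiring exponential time. *ACM Symp. Theory of Computing*, 1973.

[21] M. Sudan, L. Trevisan, and S. Vadhan. Pseudorandom generators without the XOR lemma. *J. Comput. System Sci.*, 62, 2001.

[22] T. Tanaka and P. A. Parrilo. Optimal output feedback architecture for triangular LQG problems. *American Control Conf.*, 2014. arXiv:1403.4330.

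[23] L. Trevisan and S. Vadhan. Pseudorandomness and average-case complexity via uniform reductions. *Comput. Complexity*, 16, 2007.

[24] H. You and K. Zhang. Joint communication-control strategy optimization with partially nested information structures: The linear-quadratic case. arXiv:2608.13535, 2026.
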